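# Sharp convergence exponent of an inertial accelerated primal-dual algorithm for saddle point problems with split strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Huang and Fang proved a non-ergodic $\mathcal O(1/k^2)$ rate for an inertial accelerated primal-dual algorithm applied to $\min_x\max_y f(x)+\langle Kx,y\rangle-g_1(y)-g_2(y)$. Their theorem requires the proximal term $g_1$ to carry the whole strong convexity modulus $\mu_g$. We determine how far this hypothesis can be relaxed. Let $g_1+g_2$ be $\mu_g$-strongly convex, let $g_1$ be only $\mu_1$-strongly convex, and put $\lambda=2\mu_1\max\{\beta,1/\mu_g\}$, where $\beta$ is the dual step parameter. Under the original step-size conditions, both versions of the algorithm have gap $\mathcal O(k^{-\min\{2,1+\lambda\}})$, with a dimension-free constant. This exponent is optimal whenever $\mu_g-\mu_1$ does not exceed the Lipschitz constant of $\nabla g_2$. In particular, for $\mu_1=0$ the worst-case rate is $k^{-1+o(1)}$, so the acceleration is lost entirely. The examples are horizon-dependent least squares problems in which one-sided penalties pass a growing oscillation to lower and lower frequencies. For $\lambda<1$ they also give a single problem in $\ell^2$ with unbounded iterates.

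**Keywords:** Inertial accelerated primal-dual algorithm; Saddle point problem; Non-ergodic rate; Lower bound; Strong convexity

## 1. Introduction

This paper concerns the saddle point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=f(x)+\langle Kx,y\rangle-g(y),\qquad f=f_1+f_2,\quad g=g_1+g_2. \tag{1.1}$$
All four functions are convex. The terms $f_1,g_1$ are accessed through proximal operators, and $f_2,g_2$ through gradients.

When one side of (1.1) is strongly convex, varying the step sizes accelerates the method of Chambolle and Pock [2, 3] to an ergodic $\mathcal O(1/k^2)$ rate. Guarantees of this order for related schemes are due to Tran-Dinh and Zhu [4], Khalafi and Boob [5], Driggs et al. [6], Luo [7], and Condat, Sadiev and Richtárik [8]. Ouyang and Xu [9] showed that first-order methods cannot beat this order in high dimension. He, Huang and Fang [1] allowed a composite structure on both sides. They proposed the following method, whose two primal updates come from FISTA [10] and from Tseng's scheme [11].

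> **Algorithm 1** ([1]). Take $\alpha,\beta>0$, $t_1\ge1$, $u_1=x_1\in\operatorname{dom}f$ and $v_0=v_1=y_1\in\operatorname{dom}g$. For $k=1,2,\dots$, set
> $$t_{k+1}=\min\Big\{\tfrac12\big(1+\sqrt{1+4t_k^2}\big),\ \sqrt{t_k^2+\mu_g\beta t_k}\Big\},$$
> $$\bar x_k=x_k+\frac{u_k-x_k}{t_{k+1}},\qquad \bar y_k=y_k+\frac{v_k-y_k}{t_{k+1}},\qquad \tilde v_k=v_k+\frac{t_k}{t_{k+1}}(v_k-v_{k-1}).$$
> **Option 1:** $x_{k+1}=\operatorname{Prox}_{\alpha,f_1}\big(\bar x_k-\alpha(\nabla f_2(\bar x_k)+K^T\tilde v_k)\big)$ and $u_{k+1}=x_k+t_{k+1}(x_{k+1}-x_k)$.
>
> **Option 2:** $u_{k+1}=\operatorname{Prox}_{\alpha t_{k+1},f_1}\big(u_k-\alpha t_{k+1}(\nabla f_2(\bar x_k)+K^T\tilde v_k)\big)$ and $x_{k+1}=x_k+(u_{k+1}-x_k)/t_{k+1}$.
>
> **Dual update:** $v_{k+1}=\operatorname{Prox}_{\beta/t_{k+1},g_1}\big(v_k-\frac{\beta}{t_{k+1}}(\nabla g_2(\bar y_k)-Ku_{k+1})\big)$ and $y_{k+1}=y_k+(v_{k+1}-y_k)/t_{k+1}$.

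Here $\operatorname{Prox}_{\alpha,f}(x)$ minimizes $f+\frac1{2\alpha}\|\cdot-x\|^2$, and the same option is used at every iteration.

The abstract of [1] describes the setting as one in which $g$ is strongly convex, with $\mu_g$ introduced later as its modulus. The $\mathcal O(1/k^2)$ theorem [1, Theorem 1] assumes more, namely that $g_1$ is $\mu_g$-strongly convex. We ask whether the difference matters, and work under the following hypothesis.

**Assumption 1.** The functions $f_1,g_1$ are proper, closed and convex. The functions $f_2,g_2$ are convex, with $L_{f_2}$- and $L_{g_2}$-Lipschitz gradients. The sum $g$ is $\mu_g$-strongly convex with $\mu_g>0$, and $g_1$ is $\mu_1$-strongly convex with $0\le\mu_1\le\mu_g$. A saddle point $(x^*,y^*)$ exists. Finally, $\|K\|\le L_K$ for some $L_K>0$, and the step-size conditions of [1] hold:
$$\alpha L_{f_2}<1,\qquad \beta L_{g_2}<t_1^2,\qquad \alpha\beta L_K^2<(1-\alpha L_{f_2})\Big(1-\frac{\beta L_{g_2}}{t_1^2}\Big). \tag{1.2}$$

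The case treated in [1] is $\mu_1=\mu_g$. Put
$$G_k=\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k),\qquad \Delta=\|x_1-x^*\|^2+\|y_1-y^*\|^2+G_1,\qquad \lambda=2\mu_1\max\{\beta,1/\mu_g\}.$$
Under Assumption 1 we prove the following for both options.

- **Upper bound (Theorem 1).** We have $G_k\le C\Delta\,k^{-\min\{2,1+\lambda\}}$, with $C$ independent of the dimension.
- **Lower bound (Theorem 2).** Suppose that $\lambda<1$ and $\mu_g-\mu_1\le L_{g_2}$. For every $J\ge1$ and every large $N$, some problem with $n=m=2J+1$ and $\Delta=1$ has $G_N\ge N^{-(1+\lambda)-(1-\lambda)2^{-J}}$, up to a constant and a power of $\log N$.

The condition $\mu_g-\mu_1\le L_{g_2}$ is natural, because $g_1$ is automatically $(\mu_g-L_{g_2})$-strongly convex when $\mu_g>L_{g_2}$. Under this condition, a uniform $\mathcal O(1/k^2)$ rate holds if and only if
$$\mu_1\ge\tfrac12\min\{\mu_g,1/\beta\}.$$
To our knowledge, no rate for Algorithm 1 was known below this threshold, and no lower bound slower than $k^{-2}$ was known for it.

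The upper bound tests each optimality condition against other iterates as well as the saddle point. This device underlies Zames–Falb multipliers [12, 13] and the last-iterate analysis of Shamir and Zhang [14]. The linear part of the lower bound uses a standard near-identity change of variables for difference equations, as in [15].

Section 2 collects notation and lemmas. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

Constants $C$, and those implied by $\mathcal O$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha,\beta,t_1,\mu_g,\mu_1,L_{f_2},L_{g_2},L_K$ unless stated otherwise. We write $[s]_+=\max\{s,0\}$ and
$$c=\tfrac12\min\{1,\beta\mu_g\},\quad \tau_k=\frac c{t_k},\quad \Theta_k=t_1^2+\sum_{i=2}^kt_i,\quad \mu_2=\mu_g-\mu_1,\quad \lambda_2=\frac{\beta\mu_2}c,\quad a=[1-\lambda]_+ .$$
Then $\lambda=\beta\mu_1/c$ and $\lambda+\lambda_2\ge2$.

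**Lemma 1.** We have $t_{k+1}^2-t_{k+1}\le t_k^2$ and $t_{k+1}-t_k=c+\mathcal O(1/k)$. Moreover $k\tau_k\to1$, and for $1\le l\le k$,
$$\frac{t_{k+1}}{t_k}=1+\tau_k+\mathcal O(k^{-2}),\qquad 2c\,\Theta_k=t_k^2+\mathcal O(k),\qquad \sum_{i=l}^{k-1}\tau_i=\log\frac kl+\mathcal O(1).$$

**Proof.** The first inequality follows from the first entry of the minimum defining $t_{k+1}$. The two entries equal $t_k+\frac12+\mathcal O(1/t_k)$ and $t_k+\frac{\beta\mu_g}2+\mathcal O(1/t_k)$, and each exceeds $t_k$ by at least a positive constant. Hence $t_k\asymp k$ and $t_{k+1}-t_k=c+\mathcal O(1/k)$. The last two estimates follow by summing $t_i^2-t_{i-1}^2=2ct_i+\mathcal O(1)$ and $\log(t_{i+1}/t_i)=\tau_i+\mathcal O(i^{-2})$. ∎

**Lemma 2** ([1, Lemma 3]). If $\phi$ is convex with an $L$-Lipschitz gradient, then for all $x,x',z$,
$$\langle\nabla\phi(z),x-x'\rangle\ge\phi(x)-\phi(x')-\tfrac L2\|x-z\|^2 .$$

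**Lemma 3** ([16, §16.11]). Let $a_1>0$, and let $c_1,c_2$ be positive, or complex conjugate with positive real part. Put $\chi=a_1-c_1-c_2+\frac12$. As $s\to+\infty$,
$${}_1F_2\Big(a_1;c_1,c_2;-\frac{s^2}4\Big)=\frac{\Gamma(c_1)\Gamma(c_2)}{\sqrt\pi\,\Gamma(a_1)}\Big(\frac s2\Big)^{\chi}\Big(\cos\big(s+\tfrac{\pi\chi}2\big)+\mathcal O(s^{-1})\Big)+\mathcal O(s^{-2a_1}).$$
In particular, this function is unbounded on $(0,\infty)$ when $\chi>0$.

## 3. Convergence rate analysis

Let Assumption 1 hold. Translate $(x^*,y^*)$ to the origin, and subtract from each of $f_1,f_2,g_1,g_2$ the supporting affine function given by the saddle point conditions. This only translates the iterates. Afterwards all four functions are nonnegative and vanish at $0$, and $G_k=f(x_k)+g(y_k)$. The function $h=g-\frac{\mu_1}2\|\cdot\|^2$ is convex and satisfies $h\ge\frac{\mu_2}2\|\cdot\|^2$.

Put $d_k=u_k-u_{k-1}$ and $q_k=t_k(v_k-v_{k-1})$, so that $q_1=0$. For $k\ge2$ define
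$$s_k=-\frac{d_k}{\alpha t_k}+\frac{K^T(q_k-q_{k-1})}{t_k}-K^Tv_k,\qquad r_k=Ku_k-\mu_1v_k-\frac{q_k}\beta. \tag{3.1}$$
The vector $s_k-\nabla f_2(\bar x_{k-1})$ lies in $\partial f_1(x_k)$ under Option 1 and in $\partial f_1(u_k)$ under Option 2. Let $(\varphi,\psi)=(f,0)$ under Option 1 and $(\varphi,\psi)=(f_2,f_1)$ under Option 2. Since $x_k-\bar x_{k-1}=d_k/t_k$, Lemma 2 gives a splitting $s_k=s_k'+s_k''$ such that, for all $x$,
$$\langle s_k',x_k-x\rangle\ge\varphi(x_k)-\varphi(x)-\frac{L_{f_2}}{2t_k^2}\|d_k\|^2,\qquad \langle s_k'',u_k-x\rangle\ge\psi(u_k)-\psi(x). \tag{3.2}$$

With $\ell_i=t_i^2-t_{i+1}^2+t_{i+1}\ge0$, define
$$F_k=t_k\varphi(x_k)-(t_k-1)\varphi(x_{k-1})+\psi(u_k),\qquad P_k=t_1^2f(x_1)+\sum_{i=2}^kt_iF_i,$$
$$D_k=t_k^2h(y_k)+\sum_{i<k}\ell_ih(y_i),\qquad \hat v_k=\frac1{\Theta_k}\Big(t_1^2y_1+\sum_{i=2}^kt_iv_i\Big).$$
Convexity of $\psi$ gives $F_k\ge t_kf(x_k)-(t_k-1)f(x_{k-1})$. Also $\Theta_k\hat v_k=t_k^2y_k+\sum_{i<k}\ell_iy_i$ and $\Theta_k=t_k^2+\sum_{i<k}\ell_i$. Induction and Jensen's inequality therefore yield
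$$P_k\ge t_k^2f(x_k),\qquad D_k\ge t_k^2h(y_k),\qquad D_k\ge\Theta_kh(\hat v_k)\ge\tfrac{\mu_2}2\Theta_k\|\hat v_k\|^2. \tag{3.3}$$
Our energy sequence is
$$E_k=\|u_k\|^2+t_k^2\|v_k\|^2+P_k+D_k,$$
and it satisfies $E_1\lesssim\Delta$.

Fix $\varepsilon\in[0,\frac14]$ and $N\ge2$. Let $b_1=b_2=1$, and for $k\ge2$ set
$$\gamma_k=\frac{\varepsilon b_kt_k}{\Theta_k},\qquad b_{k+1}=b_k-2\gamma_k,\qquad \xi_k=b_ku_k-\sum_{j=k}^N\gamma_ju_j .$$
The sequence $b_k$ is positive and nonincreasing, and $\sum_{j\ge k}\gamma_j\le b_k/2$. Below, $\sum$ without limits means $\sum_{k=2}^N$. We estimate
$$I^1=\sum t_k\langle s_k,\xi_k\rangle,\qquad I^2=\sum b_kt_k\langle r_k,v_k-\varepsilon\hat v_k\rangle .$$

**Estimate of $I^1$.** Substitute $u_j=t_jx_j-(t_j-1)x_{j-1}$ to write $\xi_k=\sum_{j=k-1}^N\pi_jx_j$. Since $b_j/\Theta_j$ decreases, Lemma 1 gives $\gamma_{j+1}(t_{j+1}-1)\le\gamma_jt_j$. It follows that
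$$\pi_j\le0\ \ (j\ne k),\qquad \pi_k\le b_kt_k,\qquad \sum_j\pi_j=b_k-\sum_{j=k}^N\gamma_j\ge0 .$$
Thus $\xi_k$ is a nonnegative combination of the vectors $x_k-x_j$ and $x_k-0$, with total weight $\pi_k$. It is also a nonnegative combination of the vectors $u_k-u_j$ and $u_k-0$. Applying the two inequalities of (3.2) to these two representations gives
$$\langle s_k,\xi_k\rangle\ge b_kF_k-\sum_{j=k}^N\gamma_jF_j-\frac{L_{f_2}b_k}{2t_k}\|d_k\|^2 .$$
Multiply by $t_k$ and sum. The coefficient of $t_kF_k=P_k-P_{k-1}$ is $b_k(1-\varepsilon+\varepsilon t_1^2/\Theta_k)$, which is nonincreasing and lies in $[\frac34b_k,1]$. Since $P_k\ge0$, summation by parts gives
$$I^1\ge\tfrac34b_NP_N-P_1-\frac{L_{f_2}}2\sum b_k\|d_k\|^2. \tag{3.4}$$

**Estimate of $I^2$.** The vector $r_k-\nabla g_2(\bar y_{k-1})$ is a subgradient of the convex function $h-g_2$ at $v_k$. Moreover,
$$v_k-y=(y_k-y)+(t_k-1)(y_k-y_{k-1}),\qquad y_k-\bar y_{k-1}=q_k/t_k^2 .$$
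Convexity and Lemma 2 give, for all $y$,
$$t_k\langle r_k,v_k-y\rangle\ge D_k-D_{k-1}-t_kh(y)-\frac{L_{g_2}}{2t_1^2}\|q_k\|^2 .$$
Take $y=\varepsilon\hat v_k$. By (3.3) and $h(0)=0$, we have $b_kt_kh(\varepsilon\hat v_k)\le\gamma_kD_k$. Hence
$$I^2\ge b_{N+1}D_N-D_1+\sum\gamma_kD_k-\frac{L_{g_2}}{2t_1^2}\sum b_k\|q_k\|^2. \tag{3.5}$$

**Lemma 4.** Let $z=x_1/\alpha+t_1^2K^Ty_1$ and
$$T_k=\tfrac12\|v_k\|^2-\tfrac12\|v_{k-1}\|^2-\varepsilon\langle v_k-v_{k-1},\hat v_k\rangle+\lambda\tau_k\langle v_k,v_k-\varepsilon\hat v_k\rangle .$$
Under Assumption 1 there is a constant $\eta_0>0$ such that
$$\begin{aligned}&\eta_0b_{N+1}\|u_N\|^2+\tfrac34b_NP_N+b_{N+1}D_N+\sum\Big(\eta_0b_k\|q_k\|^2+\gamma_kD_k+\frac{b_kt_k^2}\beta T_k\Big)\\&\qquad\le CE_1+\sum\gamma_k\langle u_k,K^Tq_k-z\rangle .\end{aligned} \tag{3.6}$$

**Proof.** We evaluate $I^1+I^2$ from (3.1). Exchanging sums and using $b_k-b_{k+1}=2\gamma_k$, we obtain
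$$\sum\langle d_k,\xi_k\rangle=\tfrac12b_{N+1}\|u_N\|^2-\tfrac12\|u_1\|^2+\tfrac12\sum b_k\|d_k\|^2+\sum\gamma_k\langle u_k,x_1\rangle,$$
$$\sum\langle q_k-q_{k-1},K\xi_k\rangle=b_{N+1}\langle Ku_N,q_N\rangle-\sum b_k\langle Kd_k,q_{k-1}\rangle+\sum\gamma_k\langle Ku_k,q_k\rangle,$$
$$\sum b_kt_k\langle Ku_k,v_k-\varepsilon\hat v_k\rangle-\sum t_k\langle K\xi_k,v_k\rangle=-t_1^2\sum\gamma_k\langle Ku_k,y_1\rangle .$$
The remaining terms satisfy
$$t_k\langle q_k/\beta+\mu_1v_k,\ v_k-\varepsilon\hat v_k\rangle=\frac{\|q_k\|^2}{2\beta}+\frac{t_k^2}{\beta}T_k .$$
By (1.2), there is $\eta_0>0$ such that, for all $d$ and $q$,
$$|\langle Kd,q\rangle|\le\Big(\frac1{2\alpha}-\frac{L_{f_2}}2-\eta_0\Big)\|d\|^2+\Big(\frac1{2\beta}-\frac{L_{g_2}}{2t_1^2}-\eta_0\Big)\|q\|^2 .$$
Apply this to the pairs $(d_k,q_{k-1})$ and $(u_N,q_N)$, and use $b_{k+1}\le b_k$. Comparing the resulting upper bound on $I^1+I^2$ with (3.4) and (3.5) proves (3.6). ∎

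**Theorem 1.** Under Assumption 1, either option of Algorithm 1 satisfies, for all $k\ge1$,
$$G_k\le C\Delta\,k^{-\min\{2,1+\lambda\}},\qquad \|x_k-x^*\|^2\le C\Delta\,k^{[1-\lambda]_+}.$$
The same bounds hold when $\mathbb R^n$ and $\mathbb R^m$ are replaced by real Hilbert spaces.

**Proof.** It suffices to prove
$$E_k\lesssim k^aE_1. \tag{3.7}$$
Indeed, $x_k$ is a convex combination of $u_1,\dots,u_k$, which gives the second bound. Lemma 1 and (3.7) give
$$t_k^2\|y_k\|\le t_1^2\|y_1\|+\sum_{i=2}^kt_i\|v_i\|\lesssim k^{1+a/2}E_1^{1/2},$$
and (3.3) gives $G_k\le E_k/t_k^2+\frac{\mu_1}2\|y_k\|^2$. These imply the first bound.

**Case 1: $\lambda\ge1$.** Take $\varepsilon=0$, so that $b_k=1$ and $\gamma_k=0$. Summing $t_k^2T_k$ by parts in (3.6) gives
$$E_N\le CE_1+C\sum_{k<N}\big[t_{k+1}^2-t_k^2-2\lambda ct_k\big]_+\frac{E_k}{t_k^2}. \tag{3.8}$$
The bracket is $\mathcal O(1)$ by Lemma 1, so the discrete Gronwall inequality proves (3.7).

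**Case 2: $\lambda<1$.** Here $a=1-\lambda$ and $\lambda_2\ge1+a$. Take $\varepsilon=a/4$ and put $m_k=b_kt_k^2$. Lemma 1 gives $b_k\asymp k^{-a}$, $\gamma_k\lesssim b_k/k$, and
$$m_k-m_{k-1}=\big((2-a)\tau_k+\mathcal O(k^{-2})\big)m_k,\qquad \hat v_k-\hat v_{k-1}=\big(2\tau_k+\mathcal O(k^{-2})\big)(v_k-\hat v_k). \tag{3.9}$$
Let $Q_k=\frac12\|v_k\|^2-\varepsilon\langle v_k,\hat v_k\rangle-\frac\varepsilon4\|\hat v_k\|^2$. Then
$$T_k=Q_k-Q_{k-1}+\varepsilon\big\langle v_{k-1}+\tfrac14(\hat v_k+\hat v_{k-1}),\ \hat v_k-\hat v_{k-1}\big\rangle+\lambda\tau_k\langle v_k,v_k-\varepsilon\hat v_k\rangle .$$
Our choice of $\varepsilon$ gives the identity
$$-(2-a)Q_k+\varepsilon\langle2v_k+\hat v_k,v_k-\hat v_k\rangle+\lambda\langle v_k,v_k-\varepsilon\hat v_k\rangle=-\frac{\varepsilon(2+a)}4\|\hat v_k\|^2 .$$
Combine these two formulas with (3.9) and $v_{k-1}=v_k-q_k/t_k$. Since $t_k^2(\|v_k\|^2+\|\hat v_k\|^2)\lesssim E_k$ by (3.3), we get
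$$m_kT_k\ge m_kQ_k-m_{k-1}Q_{k-1}-\frac{\varepsilon(2+a)}4\tau_km_k\|\hat v_k\|^2-Cb_k\Big(\frac{\|q_k\|\,\bar E_k^{1/2}}k+\frac{\bar E_k}{k^2}\Big), \tag{3.10}$$
where $\bar E_k=E_k+E_{k-1}$.

Insert (3.10) into (3.6). The terms in $\|\hat v_k\|^2$ are absorbed, because (3.3) gives
$$\beta\gamma_kD_k\ge\tfrac{\varepsilon\lambda_2}2\tau_km_k\|\hat v_k\|^2\qquad\text{and}\qquad \lambda_2\ge1+\tfrac a2 .$$
For the boundary term we have
$$Q_N\ge\tfrac14\|v_N\|^2-\tfrac18\|\hat v_N\|^2,\qquad \beta b_{N+1}D_N\ge\big(\tfrac14-\mathcal O(1/N)\big)m_N\|\hat v_N\|^2 .$$
So for $N$ above a constant $N_0$, three quarters of $b_{N+1}D_N$ absorb the negative part of $m_NQ_N/\beta$.

By Young's inequality, the terms linear in $q_k$ total at most $\eta_0b_k\|q_k\|^2+Ck^{-2}b_k\bar E_k$. Also $\gamma_k\|u_k\|\|z\|\lesssim k^{-1-a/2}(b_kE_k+E_1)$. We conclude that
$$b_NE_N\le CE_1+C\sum_{k=1}^Nk^{-1-a/2}\,b_kE_k\qquad(N\ge N_0).$$
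After enlarging $N_0$, the term $k=N$ can be moved to the left. Inequality (3.8) holds for every $\lambda$, and it gives $E_N\lesssim E_1$ for $N<N_0$. Gronwall's inequality now yields $b_NE_N\lesssim E_1$, which is (3.7). No step used finite dimensionality. ∎

**Remark 1.** Case 1 uses the full strong monotonicity of $\partial g_1$, as Chambolle and Pock [2] did for their distance estimate. Case 2 needs the comparisons between iterates. With $\varepsilon=0$, which is essentially the energy of [1], the quantity $t_k^2\|v_k\|^2$ is allowed to grow at relative speed $2a/k$. That gives no rate when $\mu_1=0$.

## 4. Worst-case examples

Throughout this section $f=0$, so the two options coincide and
$$u_{k+1}=u_k-\alpha t_{k+1}K^T\tilde v_k .$$
We take $g_2=\frac{\mu_2}2\|\cdot\|^2$ and $y_1=0$. Since $v_0=0$, telescoping gives
$$\sum_{i=1}^kt_{i+1}\tilde v_i=\sum_{i=1}^kt_iv_i+t_{k+1}v_k. \tag{4.1}$$

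The examples combine two scalar blocks. The first is an oscillator of frequency $\nu$, which amplifies a displacement between the times $1/\nu$ and $1/\nu^2$ and then decays. The second is a ratchet. It records the peak of the oscillation and turns it into the initial displacement of a slower oscillator.

### 4.1. The oscillator

For $\sigma>0$, put $\nu=\sigma\sqrt{\alpha\beta}$ and consider the scalar linear recursion
$$\begin{aligned}u_{k+1}&=u_k-\alpha\sigma t_{k+1}\tilde v_k+e_{k+1},\\ (t_{k+1}+\beta\mu_1)v_{k+1}&=t_{k+1}v_k+\beta(\sigma u_{k+1}-\mu_2\bar y_k).\end{aligned} \tag{4.2}$$
The initial data are zero, and $y_k,\bar y_k,\tilde v_k$ are formed as in Algorithm 1. For a unit impulse at time $i\ge2$, meaning $e_i=1$ and all other $e_k=0$, write
$$R_\nu(k,i)=u_k,\qquad Y_\nu(k,i)=\frac{c\,y_k}{\beta\sigma}.$$
For $\nu<1$, define
$$\Psi_\nu(k)=\begin{cases}1,&k\le\nu^{-1},\\(\nu k)^{a/2},&\nu^{-1}\le k\le\nu^{-2},\\ \nu^{-a/2}/(\nu^2k),&k\ge\nu^{-2}.\end{cases}$$

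**Lemma 5.** There are constants $s_0\in(0,1]$ and $Y_0>0$ such that:

(a) $|Y_\nu(k,i)|\lesssim1$ for $k\le1/\nu$, and $Y_\nu(k,i)\to Y_0$ when $\nu i\to0$ and $\nu k\to s_0$.

If $\lambda<1$ and $\nu$ is small enough, then also:

(b) $|R_\nu(k,i)|\lesssim\Psi_\nu(k)/\Psi_\nu(i)$ for $2\le i\le k\le\exp(1/\nu)$.

(c) Some index $k_\nu\in[\frac12\nu^{-2},\nu^{-2}]$ satisfies $R_\nu(k_\nu,2)\gtrsim\nu^{-a/2}$. Moreover, $R_\nu(k_\nu,i)-R_\nu(k_\nu,2)=o(\nu^{-a/2})$ when $\nu i\to0$.

**Proof.** Put $p=1/c\ge2$ and $(V_k,Y_k,\bar Y_k)=\frac c{\beta\sigma}(v_k,y_k,\bar y_k)$. By (4.1), for $k\ge i-1$,
$$\begin{gathered}u_{k+1}=U_k-\frac{\nu^2V_k}{\tau_{k+1}},\qquad U_k=1-\nu^2\sum_{l\le k}\frac{V_l}{\tau_l},\\ V_{k+1}-V_k=\tau_{k+1}(u_{k+1}-\lambda V_{k+1}-\lambda_2\bar Y_k),\qquad Y_{k+1}-Y_k=p\tau_{k+1}(V_{k+1}-Y_k).\end{gathered} \tag{4.3}$$

**Step 1: bounded $\nu k$.** The last two equations have the form
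$$\binom{V_{k+1}}{Y_{k+1}}=\big(I+\tau_kH+\mathcal O(\tau_k^2)\big)\binom{V_k}{Y_k}+\mathcal O(\tau_k)u_{k+1},\qquad H=\begin{pmatrix}-\lambda&-\lambda_2\\p&-p\end{pmatrix}.$$
The matrix $H$ has negative trace and positive determinant. Hence, in a suitable Euclidean norm, the matrix in parentheses has norm at most $1-\tau_k/C$ for large $k$. It follows that $|V_k|+|Y_k|\lesssim\max_{l\le k}|u_l|$. The first line of (4.3) and Gronwall's inequality then give
$$|u_k-1|\le\exp(C\nu^2k^2)-1\qquad(k\ge i). \tag{4.4}$$

Let $\nu i\to0$ and use the time variable $s=\nu k$. On compact subsets of $(0,\infty)$, the sequences $u,V,Y$ are bounded and have increments $\mathcal O(\nu)$. By the Arzelà–Ascoli theorem they have locally uniform subsequential limits. Each limit is bounded near $0$ and solves
$$u'=-sV,\qquad sV'=u-\lambda V-\lambda_2Y,\qquad sY'=p(V-Y),\qquad u(0+)=1. \tag{4.5}$$

Such a solution is unique. Indeed, stability of $H$ and boundedness near $0$ give
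$$\binom{V(s)}{Y(s)}=\int_0^s\exp\big(H\log(s/r)\big)\binom{u(r)}0\frac{dr}r .$$
The difference of two solutions therefore satisfies $\sup_{(0,s]}|u|\le Cs^2\sup_{(0,s]}|u|$. It vanishes near $0$, and hence everywhere. So the whole family converges.

Substituting even power series into (4.5) shows that the coefficients of $s^{2j+2}$ and $s^{2j}$ in $u$ have ratio
$$-\frac{2j+p}{(2j+2)\big((2j+\lambda)(2j+p)+p\lambda_2\big)} .$$
The series are entire, $Y(0)=1/(\lambda+\lambda_2)$, and
$$u(s)={}_1F_2\Big(\frac p2;c_1,c_2;-\frac{s^2}4\Big),\qquad c_1+c_2=\frac{\lambda+p}2,\quad c_1c_2=\frac{p(\lambda+\lambda_2)}4 .$$
Choosing $s_0\in(0,1]$ with $Y_0:=Y(s_0)>0$ proves (a).

From now on $\lambda<1$. Lemma 3 applies with $\chi=a/2>0$, so $u$ is unbounded. Put $w(s)=sV(s)$ and $\eta(s)=sY(s)$. The equation $(s^{p-1}\eta)'=ps^{p-2}w$ gives $|\eta(s)|\le2\max_{[0,s]}|w|$. Taking a point at which $u^2+w^2$ equals its running maximum, we find arbitrarily large $\Lambda$ with
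$$\eta(\Lambda)^2\le4\big(u(\Lambda)^2+w(\Lambda)^2\big),\qquad u(\Lambda)^2+w(\Lambda)^2\ge1. \tag{4.6}$$

**Step 2: large $\nu k$.** Let $\Lambda$ be large, put $k_0=\lceil\Lambda/\nu\rceil$, and let $k\ge\max\{k_0,i-1\}$. Then $\tau_k\lesssim\nu/\Lambda$. The constants in this step do not depend on $\Lambda$. Set
$$w_k=\frac{\nu V_k}{\tau_k},\qquad \eta_k=\frac{\nu Y_k}{\tau_k},\qquad X_k=(U_k,w_k,\eta_k).$$
By (4.3), $X_k$ obeys a homogeneous linear recursion. Lemma 1 gives $U_{k+1}=U_k-\nu w_{k+1}$ and
$$\begin{aligned}w_{k+1}&=(1-\nu^2)w_k+\nu U_k+\tau_k(aw_k-\lambda_2\eta_k)+\mathcal O(\nu\tau_k\|X_k\|),\\ \eta_{k+1}&=(1-(p-1)\tau_k)\eta_k+p\tau_kw_k+\mathcal O(\nu\tau_k\|X_k\|).\end{aligned}$$
With $\mathrm i$ the imaginary unit, let $\zeta_k=U_k+\mathrm i\sqrt{1-\nu^2}\,w_k$ and $\rho=1-\nu^2+\mathrm i\nu\sqrt{1-\nu^2}$. Then $|\rho|^2=1-\nu^2$ and
$$\zeta_{k+1}=\rho\zeta_k+\tfrac a2\tau_k(\zeta_k-\overline{\zeta_k})-\mathrm i\lambda_2\tau_k\eta_k+\mathcal O(\nu\tau_k\|X_k\|).$$

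Introduce
$$\zeta_k^*=\zeta_k+\frac{\tau_k}\nu\Big(\frac{\mathrm ia}4\overline{\zeta_k}-\lambda_2\eta_k\Big),\qquad \eta_k^*=\eta_k+\frac{p\tau_k}\nu U_k,\qquad \epsilon_k=\nu\tau_k+\frac{\tau_k^2}\nu .$$
Since $\rho=1+\mathrm i\nu+\mathcal O(\nu^2)$, the coupling terms cancel:
$$\zeta_{k+1}^*=\big(\rho+\tfrac a2\tau_k\big)\zeta_k^*+\mathcal O(\epsilon_k\|X_k\|),\qquad \eta_{k+1}^*=\big(1-(p-1)\tau_k\big)\eta_k^*+\mathcal O(\epsilon_k\|X_k\|). \tag{4.7}$$
The errors satisfy $\sum_{l=k_0}^k\epsilon_l\lesssim\nu\log k+1/\Lambda$.

For large $\Lambda$ we have $\max\{|\zeta_k^*|,|\eta_k^*|\}\asymp\|X_k\|$. By (4.7), one step multiplies this maximum by at most
$$1+\max\big\{\tfrac a2\tau_k-\tfrac12\nu^2,\ -\tau_k\big\}+C\epsilon_k .$$
The middle term is always at most $\frac a2\tau_k$, and it equals $-\tau_k$ once $k\ge C\nu^{-2}$. By Lemma 1, every solution of the homogeneous recursion satisfies
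$$\|X_k\|\lesssim\frac{\Psi_\nu(k)}{\Psi_\nu(l)}\|X_l\|\qquad(k_0\le l\le k\le\exp(1/\nu)). \tag{4.8}$$

For $k_0\le k\le\nu^{-2}$, the product $\Pi_k=\prod_{l=k_0}^{k-1}(\rho+\frac a2\tau_l)$ satisfies $|\Pi_k|\asymp(k/k_0)^{a/2}$. Suppose $i\le k_0$. Divide the first equation of (4.7) by $\Pi_{k+1}$, sum, and use (4.8). This gives
$$u_{k+1}=\operatorname{Re}(\Pi_k\zeta_{k_0})+\mathcal O\Big(\big(\Lambda^{-1}+\nu\log\tfrac1\nu\big)|\Pi_k|\,\|X_{k_0}\|\Big). \tag{4.9}$$

**Step 3: conclusion.** Take $i=2$ and $\Lambda$ as in (4.6). By Step 1, $|\zeta_{k_0}|\ge\frac12$ and $\|X_{k_0}\|\le3|\zeta_{k_0}|$ for small $\nu$. Fix $\Lambda$ so large that, for small $\nu$, the error in (4.9) is at most $\frac14|\Pi_k\zeta_{k_0}|$.

The argument of $\Pi_k$ increases by $(1+o(1))\nu$ per step. Hence some $k$ with $k+1\in[\frac12\nu^{-2},\nu^{-2}]$ has $\operatorname{Re}(\Pi_k\zeta_{k_0})\ge\frac12|\Pi_k\zeta_{k_0}|$. The choice $k_\nu=k+1$ proves the first claim of (c).

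When $\nu i\to0$, Step 1 shows that the responses to impulses at times $i$ and $2$ have states differing by $o(1)$ at time $k_0$. Applying (4.8) to their difference proves the second claim.

Finally, (b) follows from (4.4) up to time $k_0$ and from (4.8) afterwards. In (4.8) we use $\|X_{k_0}\|\lesssim1$ if $i\le k_0$, and $X_{i-1}=(1,0,0)$ if $i>k_0$. ∎

Since $\Psi_\nu(k)\le k^{a/4}$ for every $\nu$, one such oscillator reaches only half of the growth exponent allowed by Theorem 1. The next block lets us repeat the amplification.

### 4.2. The ratchet

Let $\sigma_0=L_K/2$. Given a real input sequence $(I_k)_{k\ge2}$, consider the scalar recursion with zero initial data
$$\begin{aligned}z_{k+1}&=z_k+\alpha\sigma_0t_{k+1}\tilde v_k,\\ (t_{k+1}+\beta\mu_1)v_{k+1}&=\big[t_{k+1}v_k+\beta\sigma_0(I_{k+1}-z_{k+1})-\beta\mu_2\bar y_k\big]_+ .\end{aligned} \tag{4.10}$$

**Lemma 6.** There is a constant $\theta\in(0,1)$ such that, for every input:

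(a) $z_l\ge0$ for all $l$, and $I_k\le Cz_l$ for $2\le k<l$.

(b) For $1\le S<k$,
$$\sum_{i=S+1}^k|z_i-z_{i-1}|\lesssim\max_{2\le i\le k}\theta^{[S-i]_+}|I_i| .$$

**Proof.** Put $\kappa=\alpha\beta\sigma_0^2$, which lies in $(0,1)$ by (1.2). Let $\omega_k=\alpha\sigma_0t_kv_k\ge0$, with $\omega_0=0$, and let $Z_k=\sum_{i\le k}\omega_i$. By (4.1),
$$z_{k+1}=Z_k+\frac{t_{k+1}}{t_k}\omega_k ,$$
and therefore
$$\Big(1+\frac{\beta\mu_1}{t_{k+1}}\Big)\omega_{k+1}=\Big[(1-\kappa)\frac{t_{k+1}}{t_k}\omega_k+\kappa(I_{k+1}-Z_k)-\beta\mu_2\alpha\sigma_0\bar y_k\Big]_+ . \tag{4.11}$$
Since $\bar y_k$ is a convex combination of $v_1,\dots,v_k$, we have $0\le\alpha\sigma_0\bar y_k\le Z_k$. Thus (4.11) gives $I_{k+1}\le CZ_{k+1}$. As $Z_k$ is nondecreasing and $z_{k+1}\ge Z_k\ge0$, part (a) follows.

Let $\theta^2=1-\kappa/2$. Then $(1-\kappa)^{j-i}t_j/t_i\lesssim\theta^{2(j-i)}$ for $j\ge i$. Iterating (4.11) gives
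$$\omega_j\lesssim\theta^{2(j-l)}\omega_l+\sum_{i=l+1}^j\theta^{2(j-i)}[I_i-Z_{i-1}]_+\qquad(1\le l\le j). \tag{4.12}$$
Let $M$ be the maximum in (b). Taking $l=1$ shows that $\omega_j\lesssim M$ for $S-1\le j\le k$.

Next, let $l$ be the first index in $[S,k]$ with $Z_l\ge M$, or $l=k$ if there is none. Then $\sum_{S\le j<l}\omega_j\le M$. The brackets in (4.12) vanish for $l<i\le k$, so $\sum_{l\le j\le k}\omega_j\lesssim\omega_l\lesssim M$. Since $|z_i-z_{i-1}|\lesssim\omega_{i-1}+\omega_{i-2}$, part (b) follows. ∎

### 4.3. The cascade

Fix $J\ge1$. For a large horizon $N$, set
$$\delta=\frac1{\log N},\qquad \nu_{J+1}=\frac{s_0}N,\qquad \nu_j=\Big(\frac{\nu_{j+1}}{\delta^3}\Big)^{1/2}\ \ (1\le j\le J),\qquad \sigma_j=\frac{\nu_j}{\sqrt{\alpha\beta}} .$$
Superscripts now denote coordinates. Define $K$ on $\mathbb R^{2J+1}$ by
$$\begin{aligned}(Kx)^j&=\sigma_jx^j&&(1\le j\le J+1),\\ (Kx)^{J+1+j}&=\sigma_0\big(\delta(x^j-x^{j+1})-x^{J+1+j}\big)&&(1\le j\le J).\end{aligned}$$
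Let $g_1$ be $\frac{\mu_1}2\|\cdot\|^2$ plus the indicator function of the set where the last $J$ coordinates are nonnegative. The primal problem is then
$$\min_x\ \frac1{2\mu_g}\Big(\sum_{j=1}^{J+1}\sigma_j^2(x^j)^2+\sigma_0^2\sum_{j=1}^J\big[\delta(x^j-x^{j+1})-x^{J+1+j}\big]_+^2\Big). \tag{4.13}$$
The origin is a saddle point. We start from $x_1=(1,0,\dots,0)$ and $y_1=0$, so that $\Delta=1$ and $G_k=\frac{\mu_g}2\|y_k\|^2$.

**Theorem 2.** Fix parameters satisfying (1.2), $\lambda<1$ and $\mu_g-\mu_1\le L_{g_2}$, and fix $J\ge1$. There is $c_J>0$ such that, for all sufficiently large $N$, problem (4.13) satisfies Assumption 1 and either option of Algorithm 1 gives
$$\min\big\{N^2G_N,\ \|x_N\|^2\big\}\ge c_J\,\frac{N^{(1-\lambda)(1-2^{-J})}}{(\log N)^{7J}} .$$

**Proof.** Constants may now depend on $J$. Solving the recursion for $\nu_j$ gives
$$\nu_j^{-1}=\delta^3\Big(\frac N{s_0\delta^3}\Big)^{2^{j-J-1}}\ge\delta^3N^{2^{j-J-1}}. \tag{4.14}$$
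So each $1/\nu_j$ grows like a positive power of $N$, and Lemma 5 applies up to time $N$. Also $\|K\|\le\sigma_0(1+2\delta)+\max_{j\ge1}\sigma_j\le L_K$ for large $N$. Hence Assumption 1 holds.

Write $z_k^j=u_k^{J+1+j}$ for $1\le j\le J$, and put $z^0=z^{J+1}=0$. Each $z^j$ with $1\le j\le J$ obeys (4.10) with input $\delta(u_k^j-u_k^{j+1})$. For $k\ge2$, each coordinate $u^j_k$ with $j\le J+1$ is the solution of (4.2) with $\sigma=\sigma_j$ and impulses
$$e_k^j=\delta(z_k^{j-1}-z_{k-1}^{j-1})-\delta(z_k^j-z_{k-1}^j).$$
The one exception is $e_2^1=1$, which encodes the starting point.

Put $\Psi_l=\Psi_{\nu_l}$ and
$$M_k=\max_{l\le J+1}\ \sum_{i=2}^k\frac{\Psi_l(k)}{\Psi_l(i)}|e_i^l| .$$
Lemmas 5(b) and 6(b) give, for $l\le J+1$ and $1\le S<k\le N$,
$$|u_k^l|\lesssim M_k,\qquad \sum_{i=S+1}^k|e_i^l|\lesssim\delta^2\max_{2\le i\le k}\theta^{[S-i]_+}M_i, \tag{4.15}$$
where the initial impulse $e_2^1$ is omitted from the sum.

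Let $S_j=\lfloor\delta/\nu_j\rfloor$ for $j\le J+1$, and let $S_{J+2}=N$. Put $B_j=\sum_{i\le S_j}e_i^j$, the displacement delivered to oscillator $j$ before it starts to oscillate. We prove by induction on $j\le J+1$ that $B_j>0$ and
$$M_k\lesssim B_j\quad(S_j/2\le k\le S_j),\qquad M_k\lesssim\delta^{-2}B_j\quad(k\le S_j). \tag{4.16}$$
Up to time $S_1$ all $\Psi_l$ equal $1$, so $M_k\le M_{S_1}\le1+C\delta^2M_{S_1}$. Hence $M_{S_1}\le2$ and $B_1=1+\mathcal O(\delta^2)$. This proves (4.16) for $j=1$.

Assume (4.16) for some $j\le J+1$. Abbreviate $S=S_j$, $S'=S_{j+1}$ and $B=B_j$.

**Step 1: impulses after time $S$ are small.** Let $\Phi(k)=\max_{i\le k}\Psi_j(i)$, so that $\Phi(S)=1$ and $\Phi(2k)\le2\Phi(k)$. On $[S,S']$, the function $\Psi_l$ decreases if $l<j$ and equals $1$ if $l>j$. Consequently
$$\frac{\Psi_l(k)}{\Psi_l(i)}\le\frac{\Phi(k)}{\Phi(i)}\qquad\text{for all } l \text{ and } S\le i\le k\le S'.$$
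Let $Q=\max_{S\le k\le S'}M_k/\Phi(k)$. Since $\theta^{S/2}\le\delta^2$ for large $N$, (4.15) and (4.16) give
$$\sum_{S<i\le k}|e_i^l|\lesssim\delta^2(B+Q)\Phi(k)\qquad(k\le S').$$
Splitting $(S,S']$ into $\mathcal O(\log N)=\mathcal O(1/\delta)$ dyadic intervals yields
$$\sum_{S<i\le S'}\frac{|e_i^l|}{\Phi(i)}\lesssim\delta(B+Q).$$
Therefore $Q\le M_S+C\delta(B+Q)$. For large $N$ we conclude that
$$Q\lesssim B,\qquad \sum_{S<i\le S'}\frac{|e_i^l|}{\Phi(i)}\lesssim\delta B\quad\text{for all } l. \tag{4.17}$$

**Step 2: amplification and transfer.** Suppose $j\le J$, and put $A=B\nu_j^{-a/2}$. By (4.14), $\delta^{-2}B\le\delta A$ for large $N$. By (4.17), the impulses after $S$ contribute $\mathcal O(\delta A)$ to every $u_k^l$ with $k\le S'$. For $l\ne j$ and $S\le k\le S'$, the earlier impulses contribute $\mathcal O(B)$. Together with (4.16), this gives
$$M_k\lesssim A,\qquad |u_k^l|\lesssim\delta A\qquad(2\le k\le S',\ \ l\le J+1,\ \ l\ne j). \tag{4.18}$$

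Since $\nu_jS\le\delta\to0$, Lemma 5(c) gives, at the time $k=k_{\nu_j}\in(S,S')$,
$$u_k^j=R_{\nu_j}(k,2)\,B+o(\nu_j^{-a/2})M_S+\mathcal O(\delta A)\gtrsim A .$$
The input of ratchet $j$ at that time is therefore $\gtrsim\delta A$. By Lemma 6(a),
$$z_k^j\gtrsim\delta A\qquad\text{for all } k\ge S'. \tag{4.19}$$
On the other hand, (4.18) and Lemma 6(b) give $z_{S'}^{j+1}\lesssim\delta^2A$. Hence
$$B_{j+1}=\delta\big(z_{S'}^j-z_{S'}^{j+1}\big)\gtrsim\delta^2A=\delta^2\nu_j^{-a/2}B_j. \tag{4.20}$$

**Step 3: the earlier oscillators decay.** Still for $j\le J$, the second bound of (4.16) for $j+1$ follows from (4.18) and (4.20).

For the first bound, (4.15) and (4.18) show that the impulses up to time $S'$, other than $e_2^1$, have total size $\mathcal O(\delta^2A)$. This bounds the sums in $M_k$ with $l>j$. For $l\le j$, put $k_1=\lceil\nu_j^{-2}\rceil\lesssim\delta^2S'$. Beyond $k_1$, the function $\Psi_l(k)$ is proportional to $1/k$. So for $S'/2\le k\le S'$,
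$$\sum_{i=2}^k\frac{\Psi_l(k)}{\Psi_l(i)}|e_i^l|\le\frac{k_1}kM_{k_1}+C\delta^2A\lesssim\delta^2A\lesssim B_{j+1}.$$
The induction is complete.

**Step 4: the iterates at time $N$.** Put $\mathcal B=\delta^{2J}\prod_{j\le J}\nu_j^{-a/2}$. By (4.20), (4.14) and $a\le1$,
$$B_{J+1}\gtrsim\mathcal B,\qquad \mathcal B^2\ge\delta^{7J}N^{a(1-2^{-J})}.$$
For $j=J+1$ we have $\Phi=1$ up to time $N$. Lemma 5(a), (4.16) and (4.17) give
$$y_N^{J+1}=\frac{\beta\sigma_{J+1}}c\sum_{i=2}^NY_{\nu_{J+1}}(N,i)\,e_i^{J+1}=\frac{\beta\sigma_{J+1}}c\big(Y_0+o(1)\big)B_{J+1}\gtrsim\frac{\mathcal B}N .$$
Thus $N^2G_N\gtrsim\mathcal B^2$.

Finally, $x_N$ is a convex combination of $u_1,\dots,u_N$. The indices up to $S_{J+1}$ have total weight $\prod_{S_{J+1}<i\le N}(1-1/t_i)$, which is at most $\frac12$ for large $N$. The coordinate $z_k^J$ is always nonnegative, and by (4.19) and (4.20) it is $\gtrsim\mathcal B$ for $k\ge S_{J+1}$. Hence $\|x_N\|\gtrsim\mathcal B$. ∎

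**Corollary 1.** Fix parameters satisfying (1.2) and $\mu_g-\mu_1\le L_{g_2}$, and fix either option. Let $W_N$ be the supremum of $G_N$ over all dimensions, all problems satisfying Assumption 1, and all starting points and saddle points with $\Delta\le1$.

(a) If $\lambda\ge1$, then $W_N\asymp N^{-2}$ for large $N$. If $\lambda<1$, then $W_N=N^{-(1+\lambda)+o(1)}$.

(b) If $\lambda<1$, there are a problem on $\ell^2$ satisfying Assumption 1 and a starting point for which $\{x_k\}$ is unbounded and
$$\limsup_{k\to\infty}\frac{\log G_k}{\log k}=-(1+\lambda).$$

**Proof.** The upper bounds come from Theorem 1.

(a) For $\lambda<1$, use Theorem 2 with $J$ arbitrarily large. For $\lambda\ge1$, use the scalar problem (4.13) with $J=0$. Lemma 5(a) gives $y_N\gtrsim1/N$.

(b) For each $J\ge1$, choose $N_J\ge4^{J^2}$ so large that Theorem 2 applies and its bound is at least $N_J^{a(1-2^{1-J})}$. Take the direct sum of the corresponding problems, and multiply the starting point of block $J$ by $2^{-J}$. The iteration acts blockwise and is positively homogeneous. Hence $N_J^2G_{N_J}$ and $\|x_{N_J}\|^2$ are both at least $N_J^{a(1-2^{1-J})-1/J}$. Letting $J\to\infty$ proves the claim. ∎

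**Remark 2.** These examples are consistent with [1, Theorem 1], where $\mu_1=\mu_g$ and so $\lambda\ge2$. They show that its hypothesis on $g_1$ cannot be replaced by strong convexity of $g$. Already for $J=1$, that is, in dimension three, no bound $G_k\le C\Delta/k^2$ can hold when $\lambda<1$.

**Remark 3.** When $\mu_1=0$, running Algorithm 1 with a cautious underestimate of the modulus does not help, because the estimates of this section hold for every $\mu_2>0$. If $g_2$ has a known modulus, the remedy is to move that quadratic from $g_2$ to $g_1$. This transfer is standard; see, for example, [8, Remark 2.6]. Corollary 1 shows exactly how much has to be moved.

## 5. Conclusions

The worst-case rate of Algorithm 1 depends on how much of the strong convexity of $g$ lies in its proximal term. Under Assumption 1 and $\mu_g-\mu_1\le L_{g_2}$, the dimension-free exponent of the gap is exactly $\min\{2,1+\lambda\}$ for both options. The uniform $\mathcal O(1/k^2)$ rate of [1] therefore extends to $\mu_1\ge\frac12\min\{\mu_g,1/\beta\}$ and no further.

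Two questions remain for $\lambda<1$. Our upper and lower bounds differ by a factor $N^{o(1)}$. Also, our finite-dimensional examples depend on the horizon, and we do not know whether one fixed finite-dimensional problem can exhibit the slow rate.

## References

[1] He X, Huang NJ, Fang YP. Non-ergodic convergence rate of an inertial accelerated primal-dual algorithm for saddle point problems. arXiv:2311.11274.

[2] Chambolle A, Pock T. A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vis 2011;40:120–145.

[3] Chambolle A, Pock T. On the ergodic convergence rates of a first-order primal-dual algorithm. Math Program 2016;159:253–287.

[4] Tran-Dinh Q, Zhu Y. Non-stationary first-order primal-dual algorithms with faster convergence rates. SIAM J Optim 2020;30:2866–2896.

[5] Khalafi M, Boob D. Accelerated primal-dual methods for convex-strongly-concave saddle point problems. arXiv:2209.04604.

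[6] Driggs D, Ehrhardt MJ, Schönlieb CB, Tang J. Practical acceleration of the Condat–Vũ algorithm. arXiv:2403.17100.

[7] Luo H. Accelerated primal-dual proximal gradient splitting methods for convex-concave saddle-point problems. arXiv:2407.20195.

[8] Condat L, Sadiev A, Richtárik P. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.

[9] Ouyang Y, Xu Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math Program 2021;185:1–35.

[10] Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci 2009;2:183–202.

[11] Tseng P. On accelerated proximal gradient methods for convex-concave optimization. Technical report, University of Washington, 2008.

[12] Zames G, Falb PL. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J Control 1968;6:89–108.

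[13] Lessard L, Recht B, Packard A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim 2016;26:57–95.

[14] Shamir O, Zhang T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. Proc ICML, 2013.

[15] Benzaid Z, Lutz DA. Asymptotic representation of solutions of perturbed systems of linear difference equations. Stud Appl Math 1987;77:195–221.

[16] Olver FWJ, Lozier DW, Boisvert RF, Clark CW, editors. NIST Handbook of Mathematical Functions. Cambridge University Press; 2010.
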